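\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\newcommand{\kk}{\mathbf k}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{Junction conditions and time regularity for semilinear parabolic control problems with separated state and control constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} {\small We study distributed control of a semilinear heat equation in dimension $N\le3$ with a quadratic control cost, a box constraint and a pointwise state constraint. The active sets of the two constraints are assumed to be separated. We prove that the time derivative of an optimal state is locally H\"older continuous. We then derive junction conditions at the interior points $(x_0,t_0)$ where the support of the multiplier begins or ends. If the gap between the bound and the state has a nonsingular spatial Hessian there, then the mass of the multiplier, the gap and, before an entry point, the control have expansions with the powers $|t-t_0|^{1+N/4}$, $|t-t_0|^{2-N/4}$ and $|t-t_0|^{1-N/4}$. The coefficients are explicit multiples of one number $\Theta\ge0$. For linear-quadratic problems with a wide enough box, we show that $\Theta>0$ when the constraint has just become active at a nondegenerate point. Hence the exponents are sharp, and the Lipschitz continuity in time known for ordinary differential equations fails for $N=1,2,3$.}

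\medskip
\noindent{\bf Key words.} Junction conditions, regularity of multipliers, regularity of optimal solutions, semilinear parabolic control, state constraints, separation condition.

\noindent{\bf AMS Subject Classifications.} 49K20, 49N60, 35R35

\section{Introduction}

Fix $T>0$ and a bounded $C^2$ domain $\Omega\subset\R^N$, $N\le 3$, and put $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times[0,T]$. For real numbers $a<b$ we study the problem
\begin{align}
&J(y,u):=\int_Q\Big(L(x,t,y)+\frac12u^2\Big)dxdt\to\inf\label{P1}\\
&{\rm s.t.}\notag\\
&y_t-\Delta y+f(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0,\label{P2}\\
&y\le\psi\ \text{ in }\overline Q,\label{P3}\\
&a\le u\le b\ \text{ a.e. in }Q.\label{P4}
\end{align}

Constraint \eqref{P3} is often replaced by a mixed constraint $g(x,t,y)+\epsilon u\le0$. If its active set is separated from those of \eqref{P4}, the multipliers are functions. This was shown by R\"osch and Tr\"oltzsch \cite{RT} and developed by Khanh and Kien \cite{KK}, who also deduce the constraint qualification from separation and study H\"older continuity of optimal solutions; see \cite{Kh} for an infinite horizon. These arguments divide by $\epsilon$. We ask what separation gives for $\epsilon=0$, which is the problem that the mixed constraint is meant to approximate.

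For ordinary differential equations the answer is classical. A constraint like \eqref{P3} is of first order, the control is Lipschitz continuous (Hager \cite{Ha}), and junction conditions describe how the state meets and leaves the bound (Jacobson, Lele and Speyer \cite{JLS}). In the regular case the density of the multiplier jumps at a junction and the gap opens quadratically. Parts of this theory have been carried over to parabolic equations with finitely many constraints on spatial integrals \cite{BJ,ABK}. For constraints that are pointwise in both $x$ and $t$, the multiplier is a measure \cite{Ca}, second-order conditions are given in \cite{CMR}, and Christof and Vexler \cite{CV} obtained improved Sobolev regularity of the adjoint state. We know of no junction asymptotics in the literature for such constraints.

Under the separation condition $(H3)$ below, we prove three results.
\begin{itemize}
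\item The time derivative of a locally optimal state is locally H\"older continuous in $Q$. If $N=1$, so is the control (Theorem \ref{T1}).
\item At an interior entry or exit point where the gap $\psi-\bar y$ has a nonsingular spatial Hessian, the multiplier is asymptotic to a one-sided line measure with density $\Theta|t-t_0|^{N/4}$. The number $\Theta\ge0$ determines the leading terms of the state and, before an entry point, of the control. The sections of the contact set have at most one point if $N=1$, diameter at most $\exp(-c|t-t_0|^{-1/2})$ if $N=2$, and diameter at most $C|t-t_0|^{3/4}$ if $N=3$ (Theorem \ref{T2}, the main result).
\item Such junctions, with $\Theta>0$, appear in a linear-quadratic problem with a wide enough box as soon as the bound is lowered past a nondegenerate interior touching point (Theorem \ref{T3}).
\end{itemize}
We do not classify junctions with a singular Hessian, and we do not determine the best exponent in Theorem \ref{T1}.

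As in \cite{GHZ}, we write the optimality system as one equation for $\Delta^2-\partial_t^2$. It becomes an obstacle problem, which we treat with difference quotients and potentials, as Frehse \cite{Fr} and Caffarelli and Friedman \cite{CF} did for $\Delta^2$. The H\"older estimate combines Maz'ya's idea of positivity with the fundamental solution as a weight \cite{Ma}, an inequality of Mayboroda and Maz'ya \cite{MM}, and Widman's hole filling \cite{Wm}. On the time axis, the fundamental solution of $\Delta^2-\partial_t^2$ is a multiple of that of $(-\partial_t^2)^{1-N/4}$. This explains the exponent $2-N/4$, which is that of the corresponding fractional obstacle problem \cite{CSS}. Our problem has no maximum principle. We use convexity in time to reduce it to a linear equation, and we solve that equation by the Mellin transform, in the spirit of \cite{Ko}.

Section 2 collects the analytic tools. Section 3 contains the optimality conditions and the H\"older estimate, Section 4 the junction conditions, and Section 5 the proof of their sharpness.

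\section{Auxiliary results}

\subsection{The operator $\Delta^2-\partial_t^2$}

We write $z=(x,t)$, $\zeta=(\xi,\tau)$, $r\circ z=(rx,r^2t)$ and
\[
\|z\|=\max\{|x|,|t|^{1/2}\},\qquad Q_r(z)=\{\zeta:\|\zeta-z\|<r\},\qquad Q_r=Q_r(0).
\]
The symbols $\nabla,D^2,\Delta$ refer to $x$. In orders of derivatives and degrees of polynomials, $t$ counts twice. The spaces $C^\alpha$ and $W^{2,1}_q$ are the parabolic H\"older and Sobolev spaces of \cite{LSU}. Put
\[
P=\partial_t-\Delta,\quad P^*=-\partial_t-\Delta,\quad \B=P^*P=\Delta^2-\partial_t^2,\quad
\E(V,Y)=\int(\Delta V\Delta Y+V_tY_t)\,dz.
\]
Suppose $\B h=F$. The interior estimates for $P^*$ and $P$, applied in turn, give $h\in C^\alpha_{\rm loc}$ for all $\alpha<4$ if $F\in L^q_{\rm loc}$ for all $q<\infty$. They give $h\in C^{4+\eta}_{\rm loc}$ if $F\in C^\eta_{\rm loc}$, $0<\eta<1$. The norms are bounded in terms of $F$ and $\|h\|_{L^1}$.

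Let $G$ be the heat kernel, equal to zero for $t\le0$. Let $G^*(x,t)=G(x,-t)$ and
\[
K(x,t)=\frac12\int_{|t|}^1G(x,\lambda)d\lambda+\frac12\int_1^\infty\big(G(x,\lambda)-G(0,\lambda)\big)d\lambda+{\rm const}.
\]
For $N=3$ we choose the constant so that $K=\frac12\int_{|t|}^\infty G(x,\lambda)d\lambda\asymp\|z\|^{-1}$. The function $K$ is even in $x$ and in $t$ and smooth off the origin, and $K(r\circ z)-r^{2-N}K(z)$ does not depend on $z$. So its derivatives of order $j\ge1$ are $O(\|z\|^{2-N-j})$. Moreover,
\begin{gather}
K_t=\tfrac12(G^*-G),\qquad-\Delta K=\tfrac12(G+G^*),\qquad PK=G^*,\qquad\B K=\delta_0,\label{K1}\\
K_{tt}(x,t)=\frac12G(x,|t|)\Big(\frac N{2|t|}-\frac{|x|^2}{4t^2}\Big)\asymp|t|^{-1-N/2}\quad\text{if }|x|^2\le|t|,\ t\neq0.\label{K2}
\end{gather}

\begin{lemma}\label{Cacc}
Let $V\in W^{2,1}_{2,\rm loc}(Q_2)$ and $k\ge0$ satisfy $\E(V,\phi V)\le k\|\phi V\|_{H^1}$ for all $0\le\phi\in C_c^\infty(Q_2)$. Then
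$\|V\|_{W^{2,1}_2(Q_1)}\le C(\|V\|_{L^2(Q_2)}+k)$. The same holds for any pair of strictly nested cylinders.
\end{lemma}
\begin{proof}
Let $\eta$ be the square of a cut-off function for $Q_1\subset Q_2$, and let $Y=\eta V$. Then
\[
\E(Y,Y)-\E(V,\eta^2V)=\int\Big((2\nabla\eta\cdot\nabla V+V\Delta\eta)^2-2|\nabla\eta|^2V\Delta V+\eta_t^2V^2\Big)\le C\int_{Q_2}(\eta|\nabla V|^2+V^2).
\]
Here we integrated the middle term by parts and used $|\nabla\eta|^2\le C\eta$. Also $\int\eta|\nabla V|^2=-\int V\Delta Y+\frac12\int V^2\Delta\eta$, and $\E(Y,Y)^{1/2}$ is equivalent to $\|Y\|_{W^{2,1}_2}$. Young's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{Weight}
Let $N=3$ and $W=K*\varrho$, where $0\le\varrho\in C_c^\infty(\R^4)$. Every compactly supported $Y\in W^{2,1}_2$ satisfies
\[
\E(Y,WY)\ge\int\big(WY_t^2+(G*\varrho)|\nabla Y|^2\big).
\]
\end{lemma}
\begin{proof}
We may assume that $Y$ is smooth. We have
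\begin{equation}\label{ident}
Y\B Y=\tfrac12\B(Y^2)+Y_t^2-2\Delta|\nabla Y|^2+2|D^2Y|^2-(\Delta Y)^2.
\end{equation}
Multiply by $W$ and integrate. By \eqref{K1}, it remains to show that $\int W(2|D^2Y|^2-(\Delta Y)^2)\ge0$. Since $K(\cdot,t)=G(\cdot,|t|)*(8\pi|x|)^{-1}$, each $W(\cdot,t)$ is a positive superposition of translates of $|x|^{-1}$. So it suffices to prove
\begin{equation}\label{MMineq}
\int_{\R^3}|x|^{-1}\big(2|D^2U|^2-(\Delta U)^2\big)dx\ge0\qquad\forall\,U\in C_c^\infty(\R^3).
\end{equation}

If $U$ vanishes near $0$, this integral equals $\int|x|^{-1}U\Delta^2U$ by \eqref{ident}. Following \cite{MM}, write $U=e^\lambda Z(\lambda,x/|x|)$ with $\lambda=\log|x|$. The integral becomes
\[
\int_{\R\times S^2}Z\,(\partial_\lambda^2-\partial_\lambda+\Delta_{S^2})(\partial_\lambda^2+3\partial_\lambda+2+\Delta_{S^2})Z.
\]
At the frequency $p$ and the eigenvalue $l\in\{0,2,6,\dots\}$ of $-\Delta_{S^2}$, the real part of the symbol is $p^4+(2l+1)p^2+l(l-2)\ge0$.

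The general case follows by approximation in the seminorm $[U]^2=\int|x|^{-1}|D^2U|^2$. If $\chi$ is a cut-off function equal to $1$ near $0$, then $[\chi(\cdot/R)]\to0$ as $R\to\infty$, so we may assume $U(0)=0$. Let $\eta_n(x)=\eta(n^{-1}\log|x|)$, where $\eta=1$ on $(-\infty,-2]$ and $\eta=0$ on $[-1,\infty)$. Since $|U|\le C|x|$, we get $[\eta_nU]^2\le C/n$. This proves \eqref{MMineq}.
\end{proof}

\subsection{A fourth-order obstacle problem}

In an open set we consider a continuous $w\in W^{2,1}_{2,\rm loc}$, a Radon measure $\mu$ and $F\in L^{10}_{\rm loc}$ such that
\begin{equation}\label{Obs}
\B w=\mu+F,\qquad w\ge0,\qquad\mu\ge0,\qquad\supp\mu\subset\{w=0\}.
\end{equation}

\begin{lemma}\label{Diff}
Assume \eqref{Obs}, and let $X$ be a constant vector field on $\R^{N+1}$. Then $v=Xw\in W^{2,1}_{2,\rm loc}$, and $\E(v,\phi v)\le-\int F\,X(\phi v)$ for all $0\le\phi\in C_c^\infty$.
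\end{lemma}
\begin{proof}
By mollification, the equation may be tested with continuous, compactly supported functions in $W^{2,1}_2$. Let $w^\lambda,\mu^\lambda,F^\lambda$ be the translates by $\lambda X$, $\lambda>0$, and let $v_\lambda=(w^\lambda-w)/\lambda$. Then $v_\lambda\le0$ on $\supp\mu^\lambda$ and $v_\lambda\ge0$ on $\supp\mu$. Hence
\[
\E(v_\lambda,\phi v_\lambda)\le\int\frac{F^\lambda-F}\lambda\,\phi v_\lambda=\int F\,\frac{(\phi v_\lambda)^{-\lambda}-\phi v_\lambda}\lambda .
\]
By Lemma \ref{Cacc}, $v_\lambda$ is bounded in $W^{2,1}_{2,\rm loc}$. It converges to $v$ weakly in this space, and $v_\lambda,\nabla v_\lambda$ converge strongly in $L^2_{\rm loc}$. The principal part of the left side is weakly lower semicontinuous, and all other terms converge.
\end{proof}

\begin{proposition}\label{Hold}
There are absolute constants $\gamma\in(0,1)$ and $C$ such that, if $N\le3$ and \eqref{Obs} holds in $Q_2$, then
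\[
\|w_t\|_{C^\gamma(Q_1)}\le C\big(\|w_t\|_{L^2(Q_2)}+\|F\|_{L^{10}(Q_2)}\big),\qquad w_t=0\ \text{ on }\{w=0\}\cap Q_1.
\]
\end{proposition}
\begin{proof}
Adding dummy variables, we assume $N=3$. Put $v=w_t$ and normalize $\|v\|_{L^2}+\|F\|_{L^{10}}\le1$. By Lemmas \ref{Cacc} and \ref{Diff}, $v$ is bounded in $H^1(Q_{7/4})\subset L^4(Q_{7/4})$. In Steps 1--3 we fix a zero of $w$ in $Q_{3/2}$ and move it to the origin. All radii are below a small absolute constant. Put $m(r)=r^{-5}\int_{Q_r}v^2$, and note that $r^{-1}\int_{Q_r}F^2\le Cr^3$.

\medskip\noindent{\bf Step 1.} {\it A weighted energy estimate.} We claim that
\begin{equation}\label{S1}
\int_{Q_r}\big(Kv_t^2+G|\nabla v|^2\big)\le Cm(4r)+Cr^{1/4}.
\end{equation}
Let $\chi$ be a cut-off function for $Q_r\subset Q_{2r}$ and $Y=\chi v$. Let $W=K*\varrho$, where $\varrho$ is a parabolic mollifier of width much smaller than $r$. Uniformly in this width, $W\le C\|z\|^{-1}$ and $|W_t|\le C\|z\|^{-3}$. The integrands of $\E(Y,WY)$ and $\E(v,\chi^2Wv)$ differ only on $Q_{2r}\setminus Q_r$, where the derivatives of $W$ of order $j$ are $O(r^{-1-j})$. By the rescaled Lemma \ref{Cacc},
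\[
\E(Y,WY)-\E(v,\chi^2Wv)\le\frac Cr\int_{Q_{2r}}\Big(|D^2v|^2+v_t^2+\frac{|\nabla v|^2}{r^2}+\frac{v^2}{r^4}\Big)\le Cm(4r)+Cr^3.
\]
By Lemma \ref{Diff},
\[
\E(v,\chi^2Wv)\le-\int F\,\partial_t(\chi WY)\le\frac12\int WY_t^2+C\int_{Q_{2r}}\Big(\frac{F^2}{\|z\|}+\frac{|Fv|}{\|z\|^3}\Big).
\]
The last integral is at most $Cr^{1/4}$, because $F\in L^{10}$ and $v\in L^4$. Lemma \ref{Weight} and Fatou's lemma give \eqref{S1}.

\medskip\noindent{\bf Step 2.} {\it A Poincar\'e inequality at zeros of $w$.} We claim that
\begin{equation}\label{S2}
m(\rho)\le Ce(\rho)+C\rho^3,\qquad e(\rho):=\frac1\rho\int_{Q_{2\rho}}v_t^2+\frac1{\rho^3}\int_{B_{2\rho}\times(\rho^2,4\rho^2)}|\nabla v|^2.
\end{equation}
Replace $w$ by $\rho^{-2}w(\rho\circ z)$ and $F$ by $\rho^2F(\rho\circ z)$, and let $A^2=e(1)+\|F\|^2_{L^2(Q_2)}$. We must show that $m(1)\le CA^2$. Let $\bar v$ be the mean of $v$ over $B_2\times(1,4)$. Poincar\'e's inequality on this set and integration in $t$ give $\|v-\bar v\|_{L^2(Q_2)}\le CA$. Thus $\|D^2v\|_{L^2(Q_1)}\le C(|\bar v|+A)$ by Lemma \ref{Cacc}. The functions
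\[
v^+=\int_0^1v\,dt=w(\cdot,1)-w(\cdot,0),\qquad v^-=\int_{-1}^0v\,dt=w(\cdot,0)-w(\cdot,-1)
\]
satisfy $v^-(0)\le0\le v^+(0)$. The embedding $H^2(B_1)\subset C(\overline B_1)$ is compact. Hence, for every $\varepsilon>0$,
\[
|\bar v|\le\max_\pm|v^\pm(0)-\bar v|\le\varepsilon\|D^2v\|_{L^2(Q_1)}+C_\varepsilon\|v-\bar v\|_{L^2(Q_1)}\le C\varepsilon|\bar v|+C_\varepsilon A.
\]
So $|\bar v|\le CA$, and \eqref{S2} follows.

\medskip\noindent{\bf Step 3.} {\it Hole filling.} Let $H(r)=\int_0^rm(\rho)\,d\rho/\rho$. By Fubini's theorem, $\int_0^re(\rho)\,d\rho/\rho$ is at most a constant times the left side of \eqref{S1} at the radius $2r$. Hence $H$ is finite and
\[
H(r)\le Cm(8r)+Cr^{1/4}\le C\big(H(16r)-H(r)\big)+Cr^{1/4}.
\]
Thus $H(r)\le\frac C{C+1}H(16r)+r^{1/4}$. Iteration gives $m(r)\le CH(2r)\le Cr^{2\gamma}$ for some $\gamma\in(0,1/8)$.

\medskip\noindent{\bf Step 4.} {\it Conclusion.} Let $z\in Q_{5/4}$, and let $d$ be its distance to $\{w=0\}$, capped by a small absolute constant. For small $\rho\ge d/2$, the mean of $v^2$ over $Q_\rho(z)$ is at most $C\rho^{2\gamma}$ by Step 3. In $Q_d(z)$ we have $v=K_t*(F1_{Q_d(z)})+v_0$ with $\B v_0=0$. By H\"older's inequality, the first term is $O(d^{3/2})$ and has a bounded Lipschitz constant with respect to $\|\cdot\|$. By interior estimates, $v_0$ has Lipschitz constant $O(d^{\gamma-1})$ in $Q_{d/2}(z)$. So the oscillation of $v$ on $Q_\rho(z)$ is at most $C\rho^\gamma$ for $\rho<d/2$. Campanato's criterion gives the estimate, and Step 3 gives $v=0$ at the zeros of $w$.
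\end{proof}

\subsection{A Mellin transform}

For $\theta\in\R^N$ with $|\theta|\le1$, and for $1<\re s<2$, put
\[
\kappa(\lambda,\theta)=K(\theta,\lambda-1)-K(\theta,1)-\frac\lambda2G(\theta,1),\qquad
\widehat\kappa(s,\theta)=\int_0^\infty\kappa(\lambda,\theta)\lambda^{-1-s}d\lambda.
\]

\begin{lemma}\label{Mellin}
Let $N\le3$.
\begin{itemize}
\item[$(a)$] The integral converges absolutely and $|\widehat\kappa(s,\theta)-\widehat\kappa(s,0)|\le C|\theta|$. The bounds are uniform in $\theta$ and locally uniform in $s$.
\item[$(b)$] The only zero of $\widehat\kappa(\cdot,0)$ in the strip is $s_0=2-N/4$, and it is simple.
\item[$(c)$] $(2-s)\widehat\kappa(s,\theta)\to\frac12K_{tt}(\theta,1)$ as $s\uparrow2$, uniformly in $\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{K1}, $\kappa=\frac12K_{tt}(\theta,1)\lambda^2+O(\lambda^3)$ at $\lambda=0$. For $|\lambda-1|\ge\frac12$ we have $|\kappa|+|\nabla_\theta\kappa|\le C\min\{\lambda,\lambda^2\}$. Near $\lambda=1$, the function $K(0,\lambda-1)$ is integrable since $N\le3$, and
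\[
\int_{-1}^1|K(\theta,t)-K(0,t)|dt\le C\int_0^\infty\min\{t,1\}\,t^{-N/2}\min\{1,|\theta|^2/t\}\,dt\le C|\theta|.
\]
This proves $(a)$ and $(c)$.

Let $n=N/2$, and let $\Gamma$ and $\mathrm B$ be Euler's functions. If $n\ne1$, then
\[
\kappa(\lambda,0)=\frac{(4\pi)^{-n}}{2(n-1)}\big(|1-\lambda|^{1-n}-1-(n-1)\lambda\big).
\]
We split the integral at $\lambda=1$ and compute the part over $(0,1)$ by continuation from $\re s<0$. The contributions of the two monomials cancel, and the bracket has the transform $\mathrm B(-s,2-n)+\mathrm B(s+n-1,2-n)$. The reflection formula gives
\[
\widehat\kappa(s,0)=(4\pi)^{-n}\,\Gamma(2-n)\,\frac{\cos(\pi n/2)}{n-1}\cdot\frac{\Gamma(s+n-1)}{\Gamma(s+1)}\cdot\frac{\sin\pi(s+n/2)}{\sin\pi s}.
\]
By continuity in $n$, this holds for $n=1$ with $-\pi/2$ in place of the first quotient. Assertion $(b)$ follows.
\end{proof}

\begin{lemma}\label{Taub}
Let $m$ be a finite nonnegative measure on $(0,1)$. Suppose that $\widehat m(s)=\int\tau^{-s}dm$ converges for $\re s<s_1$, where $s_1>0$.
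\begin{itemize}
\item[$(a)$] If $\widehat m$ extends holomorphically to $\re s<s_2$, then the integral converges there.
\item[$(b)$] If $\widehat m(s)-\Theta/(s_1-s)$ extends continuously to $\re s\le s_1$, then $\tau^{-s_1}m((0,\tau])\to\Theta/s_1$ as $\tau\downarrow0$.
\end{itemize}
\end{lemma}
\begin{proof}
In the variable $-\log\tau$, assertion $(a)$ is Landau's theorem \cite[Chapter II]{Wi}. In case $(b)$, the Wiener--Ikehara theorem \cite[Chapter V]{Wi} gives $\tau\int_{(\tau,1)}t^{-s_1-1}dm(t)\to\Theta$, and we integrate by parts.
\end{proof}

\section{Existence of multipliers and H\"older continuity of the time derivative}

Let $(\bar y,\bar u)$ be a solution of \eqref{P1}--\eqref{P4} that is locally optimal with respect to the $L^\infty$ norm of the control. We call $w=\psi-\bar y$ the \emph{gap} and $\{w=0\}$ the \emph{contact set}. Our hypotheses are the following.

\medskip
\noindent$(H1)$ $f\in C^2(\R)$, $f'\ge0$, and $y_0\in C(\overline\Omega)$ vanishes on $\partial\Omega$. The bound $\psi\in C(\overline Q)$ is four times continuously differentiable in $Q$, $\psi>0$ on $\Sigma$, and $\psi(\cdot,0)>y_0$.

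\noindent$(H2)$ $L$ is a Carath\'eodory function, differentiable in $y$, with $L(\cdot,\cdot,0)\in L^1(Q)$. For $y$ in bounded sets, $L_y$ is bounded and Lipschitz in $y$, uniformly in $(x,t)$.

\noindent$(H3)$ (separation) For some $\gamma_0>0$ we have $\max\{a-\bar u,\bar u-b\}+\bar y-\psi\le-\gamma_0$ a.e. in $Q$.
\medskip

Hypothesis $(H3)$ is the separation inequality of \cite[$(H4)$]{KK} for $\epsilon=0$, imposed at both control bounds. It says that $\bar u$ stays away from $a$ and $b$ near the contact set. Theorem \ref{T3} verifies it for a class of problems.

\begin{theorem}\label{T1}
Assume $(H1)$--$(H3)$. There are $\varphi\in L^1(Q)$ and a finite measure $\mu\ge0$, supported in the contact set, such that
\begin{equation}\label{KKT}
P^*\varphi+f'(\bar y)\varphi=L_y(\cdot,\cdot,\bar y)+\mu\ \text{ in }\mathcal D'(Q),\qquad\bar u={\rm Proj}_{[a,b]}(-\varphi).
\end{equation}
The restriction of $\mu$ to $Q$ is unique. Moreover, with $\gamma$ from Proposition \ref{Hold}:
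\begin{itemize}
\item[$(i)$] $\bar y_t\in C^\gamma_{\rm loc}(Q)$, and $\bar y_t=\psi_t$ at every contact point in $Q$;
\item[$(ii)$] if $N=1$, then $\bar u,\varphi\in C^\gamma_{\rm loc}(Q)$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf Step 1.} {\it Multipliers.} For large $q$, the control-to-state map is $C^1$ from $L^q(Q)$ to $C(\overline Q)$. Let $S$ be its derivative at $\bar u$. The maximum principle gives $S(a-\bar u)\le0$. The inequality is strict at each contact point, since such a point has $x\in\Omega$, $t>0$, and $a-\bar u\le-\gamma_0/2$ around it. Hence $\bar y+S(a-\bar u)<\psi$ on $\overline Q$, which is Robinson's condition. The multiplier rule \cite[Theorem 3.9]{BS} gives $\mu\ge0$ on the contact set such that
\begin{equation}\label{VI}
\int_Q(\varphi+\bar u)(u-\bar u)\ge0\quad\text{whenever }a\le u\le b,\qquad\varphi:=S^*(L_y+\mu)\in L^{q'}(Q).
\end{equation}
This implies \eqref{KKT}.

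\medskip\noindent{\bf Step 2.} {\it Proof of $(i)$.} Off the contact set, $\varphi\in W^{2,1}_{q,\rm loc}$ for all $q$, and the regularity in $(i)$ and $(ii)$ follows from \eqref{KKT} and Schauder estimates. In the open set $O=\{z\in Q:w(z)<\gamma_0\}$ we have $\bar u=-\varphi$ by $(H3)$, and
\begin{equation}\label{Pw}
Pw=P\psi+f(\bar y)-\bar u.
\end{equation}
Applying $P^*$, we see that \eqref{Obs} holds in $O$ with
\[
F=\B\psi+P^*f(\bar y)+L_y+f'(\bar y)\bar u.
\]
In particular, $\mu$ is determined in $Q$. Since $\bar u$ is bounded, $\bar y\in W^{2,1}_{q,\rm loc}$ and $F\in L^q_{\rm loc}$ for all $q<\infty$. Proposition \ref{Hold} gives $(i)$.

\medskip\noindent{\bf Step 3.} {\it Estimates for $\mu$.} The bounds in this step are locally uniform in $O$. Testing \eqref{Obs} with a cut-off function and using that $Pw$ is locally bounded, we get
\begin{equation}\label{growth}
\mu(Q_\rho(z))\le C\rho^N.
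\end{equation}
Let $\sigma$ be the restriction of $\mu$ to a cylinder compactly contained in $O$. By \eqref{growth}, $K*\sigma$ and $\nabla K*\sigma$ are continuous. In this cylinder,
\begin{equation}\label{rep}
w=h+K*\sigma,\qquad\B h=F,\qquad h\in C^\alpha_{\rm loc}\ \text{ for all }\alpha<4.
\end{equation}
For $\Phi\in C_c^\infty(Q_1)$, we test \eqref{Obs} with the time derivative of $\Phi(\rho^{-1}\circ(\cdot-z))$ and obtain
\begin{equation}\label{test}
\Big|\rho^{-2}\int\Phi_t\big(\rho^{-1}\circ(\zeta-z)\big)d\mu(\zeta)\Big|\le C_\Phi\Big(\rho^{N-2}\sup_{Q_\rho(z)}|w_t|+\rho^{N-1/4}\Big).
\end{equation}
Let $\chi(x)\eta(t)$ be a cut-off function for $Q_{1/2}\subset Q_1$, with $\chi$ radially nonincreasing, and put
\[
\vartheta(z,\rho)=\rho^{-2}\int\chi\Big(\frac{\xi-x}\rho\Big)\eta\Big(\frac{\tau-t}{\rho^2}\Big)d\mu(\zeta).
\]
We have $\chi(2x)\le\chi(x)$, and $4\eta(4t)-\eta(t)$ has a compactly supported primitive. So \eqref{test} gives
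\begin{equation}\label{mono}
\vartheta(z,\rho/2)\le\vartheta(z,\rho)+C\Big(\rho^{N-2}\sup_{Q_\rho(z)}|w_t|+\rho^{N-1/4}\Big).
\end{equation}

\medskip\noindent{\bf Step 4.} {\it Proof of $(ii)$.} Let $N=1$. At a contact point $z$, the last term of \eqref{mono} is $O(\rho^{\gamma-1})$. Summing over dyadic radii gives $\mu(Q_\rho(z))\le C\rho^{1+\gamma}$. The same bound then holds for arbitrary centres, so $G^**\sigma\in C^\gamma$. Since $Pw=Ph+G^**\sigma$, assertion $(ii)$ follows from \eqref{Pw}.
\end{proof}

\section{Junction conditions at entry and exit points}

We call $z_0=(x_0,t_0)\in Q\cap\supp\mu$ an \emph{entry point} if $\supp\mu\subset\{t\ge t_0\}$ near $z_0$, and an \emph{exit point} if $\supp\mu\subset\{t\le t_0\}$ near $z_0$. Put
\[
A_N=(4\pi)^{-N/2}\,\frac N{4-N}\,\frac{\Gamma(N/4)^2}{\Gamma(N/2)};\qquad\text{for example, }A_2=\frac14.
\]

\begin{theorem}\label{T2}
Assume $(H1)$--$(H3)$, and let $z_0$ be an entry point (upper signs) or an exit point (lower signs). There is a symmetric matrix $M\ge0$ such that $r^{-2}w(z_0+r\circ z)\to\frac12Mx\cdot x$ in $L^2_{\rm loc}$ as $r\downarrow0$.

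Suppose that $M$ is nonsingular. Then there are $\Theta\ge0$ and $R,c,C>0$ for which the following hold as $\ell\downarrow0$.

\noindent$(i)$ (the multiplier)
\[
\mu\big(B_R(x_0)\times[t_0-\ell,t_0+\ell]\big)=\Big(\frac{4\Theta}{4+N}+o(1)\Big)\ell^{1+N/4}.
\]
$(ii)$ (the state) $w(x_0,t_0\pm\ell)=o(\ell^{2-N/4})$, whereas
\[
w(x_0,t_0\mp\ell)=\Big(\frac{2A_N\Theta}{8-N}+o(1)\Big)\ell^{2-N/4},\qquad
w_t(x_0,t_0\mp\ell)=\mp\Big(\frac{A_N\Theta}2+o(1)\Big)\ell^{1-N/4}.
\]
$(iii)$ (the control) At an entry point,
\[
\bar u(x_0,t_0-\ell)=\big(P\psi+f(\psi)\big)(z_0)+\tr M+\big(A_N\Theta+o(1)\big)\ell^{1-N/4}.
\]
$(iv)$ (the contact set) For $|t-t_0|=\ell$, the set $\{x\in B_R(x_0):w(x,t)=0\}$ has at most one point if $N=1$. Its diameter is at most $\exp(-c\,\ell^{-1/2})$ if $N=2$, and at most $C\ell^{3/4}$ if $N=3$.
\end{theorem}

Relations \eqref{Obs} and \eqref{growth}--\eqref{mono} are invariant under time reversal. We therefore consider an entry point and take $z_0=0$. Choose $R<1$ such that $\overline Q_R\subset O$ and $\supp\mu\cap\overline Q_R\subset\{t\ge0\}$, and use \eqref{rep} with $\sigma=\mu|_{Q_R}$. The proof improves, step by step, the exponent in the condition
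\begin{equation}\tag{$D_\alpha$}
\sigma(Q_r)\le Cr^{N+\alpha}\quad\text{for all }r>0.
\end{equation}
To start, choose $\Phi$ in \eqref{test} with $\Phi_t\le0$ for $t\ge0$ and $\Phi_t\le-1$ on $Q_{1/2}\cap\{t\ge0\}$. Since $|w_t|\le C\rho^\gamma$ on $Q_\rho$, we obtain $(D_\gamma)$.

\begin{lemma}\label{Taylor}
Assume $(D_\alpha)$ with $\alpha\in(0,2)\setminus\{1\}$. Put
\begin{equation}\label{Mk}
M=D^2h(0)+\int D^2K(-\zeta)d\sigma,\qquad\kk=\nabla h_t(0)+\int\nabla K_t(-\zeta)d\sigma\quad\text{if }\alpha>1,
\end{equation}
and $\kk=0$ if $\alpha<1$.
\begin{itemize}
\item[$(a)$] We have $M\ge0$. There is a cubic form $p_3$, zero if $\alpha<1$, such that, with $p=\frac12Mx\cdot x+t\,\kk\cdot x+p_3(x)$, the root mean square of $w-p$ over $Q_r$ is $O(r^{2+\alpha})$.
\item[$(b)$] Let $M>0$ and $C_0>\frac12M^{-1}\kk\cdot\kk$. Every contact point $(x,t)$ near $0$ satisfies
\begin{equation}\label{cusp}
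|x|^2\le C|t|^{1+\alpha/2},
\end{equation}
and, if $t>0$,
\begin{equation}\label{near}
w(0,t')\le C_0t'^2+Ct'^{\,1+5\alpha/8}\quad\text{whenever }|t'-t|\le|x|^2.
\end{equation}
The root mean square of $w_t$ over $Q_r$ is $O(r^\alpha+r)$.
\end{itemize}
\end{lemma}
\begin{proof}
$(a)$ Let $j$ be the integer part of $2+\alpha$, and let $T_\zeta$ be the Taylor polynomial of degree $j$ of $K(\cdot-\zeta)$ at $0$. By scaling, the root mean square of $K(\cdot-\zeta)-T_\zeta$ over $Q_r$ is at most
\[
Cr^j\|\zeta\|^{2-N-j}\min\{1,r/\|\zeta\|\}.
\]
Since $j<2+\alpha<j+1$, condition $(D_\alpha)$ and summation over dyadic shells bound the $\sigma$-integral of this expression by $Cr^{2+\alpha}$. They also show that the coefficients of $T_\zeta$ are integrable. Let $p$ be the sum of $\int T_\zeta\,d\sigma$ and the Taylor polynomial of $h$ of degree $j$. Then $w-p$ has the stated bound. As $w(0)=0$, the constant term of $p$ vanishes. As $w\ge0$, the part of degree one is nonnegative, hence zero, and then the part of degree two is nonnegative. So this part has no term in $t$, and $M\ge0$.

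$(b)$ Put $\widetilde p=p+C_0t^2$ and $U=w-\widetilde p$. Near $0$ we have $\widetilde p\ge c|x|^2$. Hence
\begin{equation}\label{sign}
U\le-c|x|^2\ \text{ on the contact set},\qquad\B U=\mu+F+2C_0.
\end{equation}
Write $U_r(z)=r^{-2-\alpha}U(r\circ z)$, and define $w_r,\widetilde p_r$ in the same way. For small $r$, both $U_r$ and $r^{2-\alpha}(F(r\circ z)+2C_0)$ are bounded in $L^2(Q_8)$. Since $U\le0$ on $\supp\mu$, Lemma \ref{Cacc} applies to $U_r$ and bounds it in $W^{2,1}_2(Q_4)$. This gives the estimate for $w_t$.

Let $X=\partial_t-rM^{-1}\kk\cdot\nabla$. The terms of degree one in $X\widetilde p_r$ cancel, so the coefficients of this polynomial are $O(r^{2-\alpha})$. Thus $Xw_r$ is bounded in $L^2(Q_4)$, and in $W^{2,1}_2(Q_2)$ by Lemmas \ref{Diff} and \ref{Cacc}. The same is then true of $XU_r$. Consequently $U_r(x-rtM^{-1}\kk,t)$ is bounded in $H^1(-2,2;H^2(B_{3/2}))$. As $N\le3$, Sobolev's embedding gives, in $Q_1$,
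\[
|U_r|\le C,\qquad|U_r(x,t)-U_r(x',t')|\le C\big(|x-x'|^{1/2}+|t-t'|^{1/2}\big).
\]
The first bound and \eqref{sign} give $|x|^2\le C\|z\|^{2+\alpha}$ at contact points, which implies \eqref{cusp}. The second bound, with $r=2\sqrt t$, gives $U(0,t')\le U(x,t)+Cr^{2+\alpha+\alpha/4}$. Since $U(x,t)\le0$ and $w(0,t')=C_0t'^2+U(0,t')$, this proves \eqref{near}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Lemma \ref{Taylor}$(a)$ with $\alpha=\gamma$ gives the first assertion. Let $M>0$. By \eqref{cusp} we may decrease $R$ so that $|x|^2\le|t|/2$ at all contact points in $\overline Q_R$. In particular,
\begin{equation}\label{cone}
|\xi|^2\le\tau/2\quad\text{on }\supp\sigma.
\end{equation}
Define the continuous function
\[
\omega(t)=\int\Big(K(\xi,t-\tau)-K(\xi,\tau)-\frac t2G(\xi,\tau)\Big)d\sigma(\xi,\tau).
\]
Since $p(0,t)=0$, we have
\begin{equation}\label{wom}
w(0,t)-\omega(t)=h(0,t)-h(0,0)-th_t(0,0)=O(|t|^{1+\beta})\quad\text{for every }\beta<1.
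\end{equation}

\noindent{\bf Step 1.} {\it Reduction to a linear equation.} Assume $(D_\alpha)$ with $\alpha\in(0,2)\setminus\{1\}$, and let $0<\beta<\min\{1,5\alpha/8\}$. We claim that
\begin{equation}\label{lin}
|\omega(t)|\le Ct^{1+\beta}\quad\text{for all small }t>0.
\end{equation}
The lower bound follows from \eqref{wom} and $w\ge0$. By \eqref{near}, the upper bound holds for small $t$ in the compact set
\[
\mathcal T=\bigcup_{(\xi,\tau)\in\supp\sigma}\big[\tau-|\xi|^2,\tau+|\xi|^2\big]\subset[0,\infty).
\]
This set accumulates at $0$, because $0\in\supp\sigma$ and $\sigma(\{0\})=0$. It remains to consider $t$ in a component $(t_1,t_2)$ of the complement of $\mathcal T$, with $t_2$ small. By \eqref{K2}, $\omega$ is convex on this interval, so $\omega\le Ct_2^{1+\beta}$ there. This settles the case $t\ge t_2/4$.

Let $t_1<t<t_2/4$. Write $\omega=\omega_-+\omega_+$, where the two terms come from $\tau\le t_1$ and $\tau\ge t_2$. The function $\omega_-$ is convex and, by \eqref{K1}, nonincreasing on $(t_1,t_2)$. By \eqref{K2},
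\[
\omega_+(0)=\omega_+'(0)=0,\qquad\omega_+''\asymp Z:=\int_{\tau\ge t_2}\tau^{-1-N/2}d\sigma\quad\text{on }[0,3t_2/4].
\]
So the second difference of $\omega$ at $t_2/4,\,t_2/2,\,3t_2/4$ is at least $cZt_2^2$. By the bounds already proved, it is at most $Ct_2^{1+\beta}$. Hence $\omega_+(t)\le Ct^2t_2^{\beta-1}\le Ct^{1+\beta}$. Finally, $\omega_-(t)\le\omega_-(t_1)\le\omega(t_1)\le Ct^{1+\beta}$. This proves \eqref{lin}.

\medskip\noindent{\bf Step 2.} {\it Proof of $(i)$.} Put
\[
\widehat\omega(s)=\int_0^\infty\omega(t)t^{-1-s}dt,\qquad D(s)=\int\tau^{1-N/2-s}d\sigma.
\]
By $(D_\alpha)$, the second integral converges for $\re s<1+\alpha/2$. The integrand of $\omega(t)$ equals $\tau^{1-N/2}\kappa(t/\tau,\xi/\sqrt\tau)$. For $1<\re s<1+\alpha/2$, Fubini's theorem therefore gives
\begin{equation}\label{Mel}
\widehat\omega(s)=\int\tau^{1-N/2-s}\,\widehat\kappa(s,\xi/\sqrt\tau)\,d\sigma=:\widehat\kappa(s,0)D(s)+E(s).
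\end{equation}
By \eqref{lin}, and since $\omega(t)=O(t)$ at infinity, $\widehat\omega$ is holomorphic in the strip $1<\re s<\min\{2,1+5\alpha/8\}$. So is $E$, by Lemma \ref{Mellin}$(a)$ and the bound $|\xi|/\sqrt\tau\le C\tau^{\alpha/4}$ from \eqref{cusp}. By Lemma \ref{Mellin}$(b)$, $D$ extends meromorphically to $\re s<\min\{2,1+5\alpha/8\}$. Its only possible singularity is a simple pole at $s_0=2-N/4$.

We apply Lemma \ref{Taub} to the image of $\sigma$ on the time axis, with $s$ shifted by $N/2-1$. Part $(a)$ shows that $(D_\alpha)$ implies $(D_{\alpha'})$ for every $\alpha'<\min\{5\alpha/4,\,2-N/2\}$. Starting from $(D_\gamma)$, we reach any $\alpha<2-N/2$ in finitely many steps. For $\alpha$ close to $2-N/2$ we have $1+5\alpha/8>s_0$. Hence there is $\Theta\ge0$ such that $D(s)-\Theta/(s_0-s)$ is holomorphic in a neighbourhood of $\{\re s\le s_0\}$. Part $(b)$, with $s_1=1+N/4$, gives $(i)$.

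If $\Theta=0$, there is no pole and the iteration continues. We record this for later use:
\begin{equation}\label{zero}
\Theta=0\quad\Longrightarrow\quad(D_\alpha)\text{ holds for every }\alpha<2.
\end{equation}

\noindent{\bf Step 3.} {\it Proof of $(ii)$ and $(iii)$.} We may now take $1+\beta>s_0$ in \eqref{lin}, so $w(0,\ell)=o(\ell^{2-N/4})$. Let $\sigma_r$ be $r^{-2-N/2}$ times the image of $\sigma$ under $\zeta\mapsto r^{-1}\circ\zeta$. By $(i)$ and \eqref{cusp},
\[
\sigma_r\to\Theta\,\delta_0(d\xi)\otimes\tau_+^{N/4}d\tau\ \text{ vaguely},\qquad\sigma_r(\{\tau\le\lambda\})\le C\lambda^{1+N/4}.
\]
On the set \eqref{cone}, $|G(\xi,\tau+1)-G(\xi,\tau)|\le C\min\{\tau^{-N/2},\tau^{-1-N/2}\}$. So the contributions of small and large $\tau$ to the integral of this difference against $\sigma_r$ are uniformly small. With $r^2=\ell$ we obtain
\begin{align*}
\ell^{N/4-1}\int\big(G(\xi,\tau+\ell)-G(\xi,\tau)\big)d\sigma
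&\to\frac\Theta{(4\pi)^{N/2}}\int_0^\infty\big((1+\tau)^{-N/2}-\tau^{-N/2}\big)\tau^{N/4}d\tau\\
&=\frac\Theta{(4\pi)^{N/2}}\,\frac{\Gamma(1+N/4)\Gamma(N/4-1)}{\Gamma(N/2)}=-A_N\Theta.
\end{align*}
The integral on the left equals $2\omega'(-\ell)$. It also equals $(G^**\sigma)(0,-\ell)-(G^**\sigma)(0,0)$. The functions $h_t$, $Ph$, $P\psi$ and $f(\bar y)$ are H\"older continuous in $t$ with every exponent below $1$. Thus the first identity and \eqref{wom} give the expansion of $w_t$, and integration gives that of $w$. The second identity gives $(iii)$, by \eqref{Pw} and
\[
Ph(0)+(G^**\sigma)(0)=Pp(0)=-\tr M.
\]

\noindent{\bf Step 4.} {\it Proof of $(iv)$.} If $N=1$, then $w_{xx}=w_t-Pw$ is continuous by Theorem \ref{T1} and equals $M>0$ at the origin. So $w(\cdot,t)$ is strictly convex nearby.

Let $N\in\{2,3\}$. By $(i)$, condition $(D_\alpha)$ holds with $\alpha=2-N/2$. For $N=2$ this is $\alpha=1$, and Lemma \ref{Taylor} remains valid with $j=3$. Indeed, the derivatives of $K$ of order three are odd in $x$. By \eqref{cusp} with the exponent $\gamma$, they are $O(\|\zeta\|^{-1-N+\gamma/2})$ on $\supp\sigma$. So they are integrable, and they contribute $O(r^3)$ in part $(a)$, as do all other terms. Part $(b)$ is unchanged.

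In both dimensions, the root mean square of $w_t$ over $Q_r$ is therefore $O(r^{2-N/2})$. Let $z_1,z_2$ be contact points with the same time $t$, where $|t|=r^2$, and with distance $d>0$. The rescaled Proposition \ref{Hold} gives $|w_t|\le Cr^{2-N/2}(\rho/r)^\gamma$ on $Q_\rho(z_i)$ for $\rho\le r$. Since $\vartheta(z_i,r)\le Cr^{N/2}$, summation of \eqref{mono} gives $\vartheta(z_i,2^{-n}r)\le Cr^{N/2}$ for all $n$. With \eqref{growth}, the measure $\sigma'=\sigma|_{Q_{4r}}$ satisfies
\[
\sigma'(Q_\rho(z_i))\le C\min\{\rho^N,r^{N/2}\rho^2\}\quad\text{for all }\rho>0.
\]
As $r\to0$, the Hessian of $h+K*(\sigma-\sigma')$ tends to $M$ uniformly on $Q_{2r}$, by dominated convergence. Since $\nabla w(z_1)=\nabla w(z_2)=0$, it follows that
\[
cd\le\big|\nabla K*\sigma'(z_1)-\nabla K*\sigma'(z_2)\big|\le C\sum_{i=1}^2\int\frac{\min\{\|z_i-\zeta\|,d\}}{\|z_i-\zeta\|^N}\,d\sigma'(\zeta).
\]
We sum over dyadic shells. For $N=2$ the right side is at most $Crd\log(Cr/d)$, so $d\le Cre^{-c/r}$. For $N=3$ it is at most $Cr^{3/2}\log(2+dr^{-3/2})$, so $d\le Cr^{3/2}$. This proves $(iv)$.
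\end{proof}

\section{Sharpness of the exponents}

We now show that $(H3)$, $M>0$ and $\Theta>0$ all hold when a state constraint has just become active. Besides $(H1)$ we assume the following.

\medskip
\noindent$(H4)$ $f=0$, $\psi$ is smooth in $Q$, and $L=\frac\nu2(y-y_d)^2$ with $\nu\ge0$ and $y_d$ H\"older continuous on $\overline Q$. Let $(y_*,u_*)$ solve the problem without \eqref{P3}. The function $w_*=\psi-y_*$ is nonnegative on $\overline Q$ and vanishes at exactly one point $z_*$, which lies in $Q$. Finally, $a<u_*(z_*)<b$, and the Hessian of $w_*$ with respect to $(x,t)$ is positive definite at $z_*$.
\medskip

Here $u_*$ is continuous, and $\B w_*$ is H\"older continuous near $z_*$. So the Hessian exists.

\begin{theorem}\label{T3}
There is a constant $C_*$, depending only on $N$, with the following property. Assume $(H1)$, $(H4)$ and $u_*(z_*)-a>C_*\Delta w_*(z_*)$. For every sufficiently small $\delta>0$, the solution of \eqref{P1}--\eqref{P4} with the bound $\psi-\delta$ satisfies $(H3)$, and its multiplier has nonempty compact support in $Q$. The earliest and the latest point of this support are an entry and an exit point with $M>0$ and $\Theta>0$.
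\end{theorem}
\begin{proof}
{\bf Step 1.} {\it Convergence.} The state of the control $u\equiv a$ lies below $y_*$, strictly so at $z_*$. Hence this control is a Slater point for small $\delta$. The unique solution $(y_\delta,u_\delta)$ thus has multipliers $\mu_\delta,\varphi_\delta$ satisfying \eqref{VI}. Convex combinations of $u_*$ and $a$ give feasible controls that tend to $u_*$. By strong convexity, $u_\delta\to u_*$ in $L^2$, and so in every $L^q$, $q<\infty$. Therefore $y_\delta\to y_*$ uniformly, and the contact sets shrink to $z_*$. Also $\mu_\delta\ne0$, since $u_*$ is not feasible.

Let $\varphi_*$ be the adjoint state of $u_*$. In \eqref{VI} take $u=u_*-\eta$, where $\eta\ge0$ is a small bump function around $z_*$ with support in $\{a<u_*<b\}$. The part of \eqref{VI} not involving $\mu_\delta$ tends to $-\int(\varphi_*+u_*)\eta=0$. The other part is $\int(y_u-y_\delta)d\mu_\delta\le-c\,\mu_\delta(Q)$. So $\mu_\delta(Q)\to0$. Put $V_\delta=G^**\mu_\delta\ge0$. This function tends to zero uniformly on $\Sigma$, and the maximum principle gives
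\begin{equation}\label{udelta}
u_\delta={\rm Proj}_{[a,b]}(-\varphi_*-V_\delta)+o(1)\quad\text{in }L^\infty(Q).
\end{equation}

\noindent{\bf Step 2.} {\it Separation.} Let $\Lambda=\Delta w_*(z_*)=-Pw_*(z_*)>0$ and $k=u_*(z_*)-a$. In a small fixed cylinder around $z_*$ we have $u_*=-\varphi_*\ge a+k/2$. There, by \eqref{udelta}, the gap $w_\delta$ satisfies
\[
Pw_\delta=Pw_*+u_*-u_\delta\ge-2\Lambda+\min\{k/2,V_\delta\}
\]
for small $\delta$. Let $z'=(x',t')\in\supp\mu_\delta$, let $d>0$ be small, and put $Q'=B_d(x')\times(t'-5d^2,t'-4d^2)$. Since $w_\delta\ge0$, the comparison principle in $B_{2d}(x')\times(t'-5d^2,t']$ gives
\[
0=w_\delta(z')\ge d^2\Big(c\min\{k/2,\inf_{Q'}V_\delta\}-10\Lambda\Big).
\]
Hence $\inf_{Q'}V_\delta\le C_1\Lambda$ with $C_1=C_1(N)$, provided $k>2C_1\Lambda$.

Let $\|z-z'\|\le d$ and $z''\in Q'$. We claim that $G(\zeta-z)\le C_2G(\zeta-z'')$ whenever $\|\zeta-z\|\ge d$, where $C_2=C_2(N)\ge1$. If $\tau-t\ge d^2$, this follows from the elementary inequality
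\[
G(\xi-x,\lambda)\le\Big(\frac{\lambda''}\lambda\Big)^{N/2}\exp\Big(\frac{|x-x''|^2}{4(\lambda''-\lambda)}\Big)G(\xi-x'',\lambda''),\qquad0<\lambda<\lambda''.
\]
If $0<\tau-t<d^2$, then $|\xi-x|\ge d$. So $G(\zeta-z)\le CG(\xi-x,2d^2)$, and the same inequality applies.

For $z\notin\supp\mu_\delta$ we take $d$ equal to the distance from $z$ to the support. For $z\in\supp\mu_\delta$ we let $d\downarrow0$. In both cases $V_\delta(z)\le C_1C_2\Lambda$, for all $z$ in a fixed smaller cylinder around $z_*$. Choose $C_*=4C_1C_2$. By \eqref{udelta}, $u_\delta$ stays away from $a$ and $b$ in this cylinder. Outside it, $w_\delta$ has a positive lower bound. So $(H3)$ holds, with $\gamma_0$ independent of $\delta$.

\medskip\noindent{\bf Step 3.} {\it Proof that $M>0$.} Let $z_\delta$ be an earliest point of $\supp\mu_\delta$, and take it as the origin. A latest point is treated by time reversal. We use \eqref{rep} in a cylinder of fixed size, so that $\sigma=\mu_\delta$. The functions $F=\B\psi+\nu(y_\delta-y_d)$ are bounded in a H\"older space, and $K*\mu_\delta\to0$ in $L^1_{\rm loc}$. Hence $h\to w_*$ near $z_*$, together with all derivatives of order at most four.

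By Proposition \ref{Hold} and \eqref{test}, $(D_\gamma)$ holds with a constant independent of $\delta$. As the supports shrink to a point,
\[
I_\delta:=\int\|\zeta\|^{-N}d\mu_\delta\to0.
\]
So $M=D^2h(0)+O(I_\delta)\to D^2w_*(z_*)>0$. All bounds used in the proof of Lemma \ref{Taylor} with $\alpha=\gamma$ are now uniform in $\delta$, and hence so is \eqref{cusp}. For small $\delta$, the whole support of $\mu_\delta$ thus satisfies \eqref{cone}. In particular, the earliest point is unique, and the proof of Theorem \ref{T2} applies with $\sigma=\mu_\delta$.

\medskip\noindent{\bf Step 4.} {\it Proof that $\Theta>0$.} Fix a small $\delta$ and suppose that $\Theta=0$. By \eqref{zero}, Lemma \ref{Taylor} applies with some $\alpha\in(8/5,2)$. Put
\[
Z=\int K_{tt}(\xi,\tau)\,d\mu_\delta\in(0,\infty].
\]
We claim that
\begin{equation}\label{Schur}
M^{-1}\kk\cdot\kk<h_{tt}(0)+Z.
\end{equation}
This is clear if $Z=\infty$. Otherwise \eqref{Mk}, \eqref{K2} and the Cauchy--Schwarz inequality give $|\kk-\nabla h_t(0)|^2\le CI_\delta Z$. By $(H4)$ and Step 3,
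\[
Mx\cdot x+2t\,\kk\cdot x+(h_{tt}(0)+Z)t^2\ge c(|x|^2+t^2)-CI_\delta|x|^2-2\sqrt{CI_\delta Z}\,|x||t|+Zt^2,
\]
with $c,C$ independent of $\delta$. The right side is at least $c(|x|^2+t^2)-2CI_\delta|x|^2$. So the form on the left is positive definite for small $\delta$, which gives \eqref{Schur}.

By \eqref{Schur}, we can choose $C_0>\frac12M^{-1}\kk\cdot\kk$ and $c_0$ such that $C_0-\frac12h_{tt}(0)<c_0<Z/2$. Since $5\alpha/8>1$, relations \eqref{near} and \eqref{wom} give $\omega(t)\le c_0t^2$ for small $t\in\mathcal T$. For $t\notin\mathcal T$, the integrand of $\omega''(t)$ is positive. By Fatou's lemma, $\omega''(t)>2c_0$ for all small positive $t\notin\mathcal T$. So $\omega-c_0t^2$ is convex on the complementary intervals of $\mathcal T$ near $0$, and
\[
\omega(t)\le c_0t^2\quad\text{for all small }t>0.
\]
It follows that $\limsup_{s\uparrow2}(2-s)\widehat\omega(s)\le c_0$. On the other hand, by \eqref{zero}, the first equality in \eqref{Mel} holds for all $s\in(1,2)$. Lemma \ref{Mellin}$(c)$ and Fatou's lemma give $\liminf_{s\uparrow2}(2-s)\widehat\omega(s)\ge Z/2>c_0$. This contradiction shows that $\Theta>0$.
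\end{proof}

\begin{example}
Let $\Omega$ be the unit ball of $\R^N$, $N\le3$, and let $T=2$, $a<-2NC_*$ and $b>0$. Minimize $\int_Qu^2$ subject to $a\le u\le b$ and
\[
y_t-\Delta y=u,\qquad y|_\Sigma=0,\qquad y(\cdot,0)=0,\qquad y\le|x|^2+(t-1)^2-\delta.
\]
Here $u_*=y_*=0$ and $z_*=(0,1)$, so Theorem \ref{T3} applies for small $\delta>0$. Let $(x_0,t_0)$ be the entry point it provides. By Theorem \ref{T2}, as $t\uparrow t_0$, the functions $\bar u(x_0,t)$ and $\bar y_t(x_0,t)$ approach their limits at the exact rate $|t-t_0|^{1-N/4}$. Thus neither is Lipschitz continuous in time, although the data are polynomials and the problem is strongly convex. For $N=3$ the example also shows that the exponent $\gamma$ in Theorem \ref{T1} cannot exceed $1/2$.
\end{example}

\end{document}
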